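# Committed Minorities Determine Stochastic Stability: Heterogeneous Risk-Sensitive Learning in Many-Action Games with Ordered Complementarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the equilibrium selection problem for best response with mutations in a well-mixed population with any finite number of ordered actions and of types, under two assumptions. Best responses increase with the population's play, and agents can be ranked by their best responses. Both hold, for example, in minimum-effort games with arbitrarily heterogeneous entropic risk aversion. The greatest and least stochastically stable equilibria result from a deterministic procedure, in which committed minorities of decreasing size push the population alternately down and up. The procedure takes polynomially many best-response evaluations, although there may be exponentially many equilibria. It gives a necessary and sufficient condition for unique selection and the exact orders of stationary probabilities of monotone sets of equilibria. We also find the exact order of the mixing time. Without the ranking, deciding stochastic stability is NP-hard. Finally, if the aggregate best response has a continuous large-population limit, then for all but countably many intervention shares a single outcome is selected, however the small-noise and large-population limits are taken.

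## I. Introduction

In coordination games, rare mistakes decide which equilibrium a learning population occupies in the long run [1], [2]. The general method for finding this equilibrium minimizes over spanning trees on the set of equilibria, with edge weights given by shortest paths in the state space. When agents differ and have many actions, both sets can be exponentially large.

Mohammadi, Fong and Zhang [3] carry out this calculation for two actions and two risk attitudes. They show that learning can select an inefficient polarized state, and they determine which interventions restore efficiency. One feature of their calculation is our starting point. The cost of moving between the two conventions is the *maximum* of the two intermediate costs, rather than their sum, because mistakes by the most reluctant agents can be used twice. We use this observation to answer a broader question: *what does learning select when there are many actions and every agent has her own risk attitude?*

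The closest earlier work on many actions is that of Kandori and Rob [4]. They study supermodular games with identical agents, where the relevant equilibria form a chain. They use mutations to extreme actions and the geometry of best responses to analyze the tree problem. Mohammadi, Gao and Zhang [5] treat many actions with a common, sufficiently extreme risk attitude. The heterogeneous models of [3], [6], [7] have two actions. Radius–coradius bounds [8] and asymmetry arguments [9] apply widely, but give only sufficient conditions. Sandholm [10] shows that the small-noise and large-population limits commute for two actions and identical agents.

We allow any number of actions and types, assuming only that best responses are monotone and ordered across agents (Assumption II.1). Let $U_tx$ be the equilibrium reached from an equilibrium $x$ when the $t$ most reluctant agents commit to the highest action, the others adjust, and the committed agents are then released. Let $D_tx$ be the downward counterpart. Our main result, Theorem IV.1, shows that with $N$ agents the greatest stochastically stable equilibrium is
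$$U_1D_1\,U_2D_2\cdots U_{N-1}D_{N-1}\,\bar e,$$
where $\bar e$ is the greatest equilibrium. It follows that an equilibrium is uniquely selected exactly when, whenever $t$ committed agents displace it, $t-1$ can push it back at least as far.

We then determine waiting times and show that the problem is NP-hard if agents are not ordered. We also identify whom a planner should target, and prove bounds at a fixed mutation rate that are uniform in the population size. These results answer, for best response with mutations, the questions on full heterogeneity and on convergence time left open in [3].

Several ingredients are borrowed. The monotonicity arguments are related to the no-passing and return-point-memory properties of hysteresis [11]. Alternating pushes of decreasing size is the classical method of demagnetization (see, e.g., [12]). The main proof reads the noise backward in time, as in [13], and uses the independence of discrete record values [14]. It does not use resistance trees.

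## II. Preliminaries

### A. Games with ordered complementarities

There are $N$ agents with actions $\{0,\dots,m\}$. A *state* is a profile $x\in\{0,\dots,m\}^N$. Let $q_l(x)$ be the fraction of agents playing $l$ or higher. The vector $q(x)$ belongs to
$$\mathcal Q=\{q\in[0,1]^m:q_1\ge\dots\ge q_m\},$$
which is a complete lattice under the coordinatewise order.

Agent $i$ has a best response $b_i:\mathcal Q\to\{0,\dots,m\}$, with any ties resolved toward the highest action. As in [3], she responds to the distribution of the whole population.

**Assumption II.1 (Ordered complementarities).**

- **(M)** Each $b_i$ is nondecreasing.
- **(O)** The agents can be labeled so that $b_1(q)\ge\dots\ge b_N(q)$ for all $q$.

This assumption is in force everywhere except Section IV-E. The *aggregate best response* $B(q)=q(b_1(q),\dots,b_N(q))$ is a nondecreasing self-map of $\mathcal Q$. By (O),
$$b_i(q)\ge l\iff i\le NB_l(q).\tag{1}$$

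A state is an *equilibrium* if $x_i=b_i(q(x))$ for all $i$. By (1), the map $x\mapsto q(x)$ is an order isomorphism from the set $\mathcal E$ of equilibria onto the fixed points of $B$, and we identify the two. By Tarski's theorem there is a least equilibrium $\underline e$ and a greatest equilibrium $\bar e$.

The set $\mathcal E$ can be large. For $m=2N-1$, the best responses $b_i(q)=2(N-i)+\mathbf 1\{Nq_{2(N-i)+1}\ge i\}$ satisfy Assumption II.1 and have $2^N$ equilibria.

### B. Entropic risk attitudes order the agents

Suppose all agents receive the same payoff $g(k,\omega)$ from action $k$ and outcome $\omega$. The outcome lies in a finite totally ordered set, and its law $P_q$ is stochastically nondecreasing in $q$. An agent with risk parameter $\beta$ maximizes the entropic risk measure $\beta^{-1}\log\mathbb E e^{\beta g}$. Equivalently, she maximizes $\mathbb E\varphi_\beta(g)$, where $\varphi_\beta(v)=\int_0^ve^{\beta s}ds$.

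**Proposition II.2 (Ordering by risk attitude).** Let $\beta_1\ge\dots\ge\beta_N$. Assumption II.1 holds if

- (a) $g(k,\omega)$ is nondecreasing in $\omega$, and
- (b) $\varphi_{\beta_i}(g(k',\omega))-\varphi_{\beta_i}(g(k,\omega))$ is nondecreasing in $\omega$ for all $i$ and $k<k'$.

*Proof.* Fix $k<k'$. It suffices to show that a weak preference for $k'$ over $k$ survives an increase in $q$ or in $\beta$. For $q$, this follows from (b).

By (b), the difference $g(k',\omega)-g(k,\omega)$ is negative on an initial segment of outcomes and nonnegative afterward. By (a), there is $v^*$ such that $g(k,\omega)\le v^*$ on that segment and $g(k,\omega)\ge v^*$ afterward. Action $k'$ is weakly preferred exactly when
$$\mathbb E\int_{g(k,\omega)}^{g(k',\omega)}e^{\beta(s-v^*)}\,ds\ge0 .$$
On the initial segment the integral is negatively oriented and has $s\le v^*$. Afterward it is positively oriented and has $s\ge v^*$. In both cases it is nondecreasing in $\beta$. ∎

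Two classes of games satisfy (a) and (b).

*Investment games, with any risk parameters.* The outcome is failure or success. Higher actions pay weakly less on failure and weakly more on success, and action $0$ pays weakly more on success than on failure. The difference in (b) is then nonpositive on failure and nonnegative on success.

*Minimum-effort games, with any parameters $\beta_i\le0$.* Here $\omega$ is the least action among a fixed number of sampled opponents, and $g(k,\omega)=f(\min\{k,\omega\})-\gamma(k)$ with $f,\gamma$ nondecreasing. For $\omega\le k$, (b) follows from the concavity of $\varphi_{\beta_i}$. For $\omega\ge k$, the subtracted term is constant.

Assumption II.1 also holds directly for every two-action threshold population, including that of [3], and for identical risk-neutral agents matched to play a symmetric supermodular game.

### C. Motivating example: Three efforts and three attitudes

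Let $m=2$ and $g(k,\omega)=10\min\{k,\omega\}-k$, where $\omega$ is the action of one sampled opponent. Put $\lambda=e^{-\beta}$ and $\tau=(\lambda-1)/(\lambda-\lambda^{-9})$, with $\tau=1/10$ when $\lambda=1$. Effort 1 is weakly preferred to 0 when $q_1\ge\tau$. Effort 2 is weakly preferred to 1 when $q_2\ge\tau[q_1+\lambda^{10}(1-q_1)]$.

Take five agents with $\lambda=1$, four with $\lambda=2$, and three with $\lambda=20$. In terms of the counts $Q=12q$,
$$12B_1=5\cdot\mathbf 1_{Q_1\ge2}+4\cdot\mathbf 1_{Q_1\ge7}+3\cdot\mathbf 1_{Q_1=12},$$
$$12B_2=5\cdot\mathbf 1_{Q_2\ge2}+4\cdot\mathbf 1_{Q_1=12,\,Q_2\ge7}+3\cdot\mathbf 1_{Q_2=12}.$$

There are nine equilibria, and they do not form a chain. For instance, $(12,0)$ is incomparable with $(9,5)$, at which the three groups choose three different efforts. We will see that learning selects $(9,5)$.

## III. Learning Dynamics and Committed Minorities

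### A. Best response with mutations

At each step one uniformly chosen agent revises. With probability $1-\varepsilon$ she best responds. With probability $\varepsilon\in(0,1/2]$ she *mutates* to a uniformly random action. For $m=1$ this is the protocol of [3] with mistake probability $\varepsilon/2$.

The chain is irreducible and aperiodic, and its stationary law $\pi^\varepsilon$ is rational in $\varepsilon$. A state is *stochastically stable* if $\lim_{\varepsilon\to0}\pi^\varepsilon(x)>0$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the game and on $N$, but not on $\varepsilon$.

The chain is driven by i.i.d. *letters*, each of the form "$i$ best responds" or "$i$ mutates to $k$". A *word* is a finite sequence of letters. An agent is a *mutant* at a given time if her latest revision was a mutation. A finite path starts with no mutants. Conditioning on the order of revisions gives, at any fixed time,
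$$\Pr(\text{at least }t\text{ mutants})\le2^N\varepsilon^t.\tag{2}$$

Reversing the order of both actions and agents preserves the assumptions and the dynamics. We call this symmetry *reflection*.

### B. Pushes by committed minorities

For real $h$, let $q\oplus h$ be obtained by adding $h$ to each coordinate and truncating to $[0,1]$. Write $q\ominus h=q\oplus(-h)$. For nondecreasing $G:\mathcal Q\to\mathcal Q$, define
$$G_h^\uparrow(c)=\min\{y\ge c:G(y\oplus h)\le y\},\qquad G_h^\downarrow(c)=\max\{y\le c:G(y\oplus h)\ge y\}.$$
These exist because the two sets are nonempty and closed under infima and suprema, respectively. Both are nondecreasing in $c$, $h$ and $G$.

If $G(c\oplus h)\ge c$, then $y=G_h^\uparrow(c)$ satisfies $G(y\oplus h)=y$, because $G(y\oplus h)$ also belongs to the first set. The reflected statement holds for $G_h^\downarrow$.

For $x\in\mathcal E$ and $t\in\{0,\dots,N\}$, define the *pushes*
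$$U_tx=B_0^\downarrow\big(B^\uparrow_{t/N}(x)\big),\qquad D_tx=B_0^\uparrow\big(B^\downarrow_{-t/N}(x)\big).$$
The point $c=B^\uparrow_{t/N}(x)$ satisfies $c=B(c\oplus t/N)\ge B(c)$, so $U_tx$ is the greatest equilibrium that is at most $c$.

To compute $U_tx$, iterate $y\mapsto B(y\oplus t/N)$ from $x$ until it stops, and then iterate $B$ until it stops. Each iteration is monotone on the grid of mesh $1/N$, so it stops within $mN$ steps.

**Lemma III.1 (Algebra of pushes).** The equilibrium $U_tx$ is nondecreasing in $x$ and $t$. Moreover, $U_0x=x$, $U_Nx=\bar e$, and $U_sU_t=U_t$ for $s\le t$. The reflected statements hold for $D_t$.

*Proof.* Only the last identity needs an argument. Let $c=B^\uparrow_{t/N}(x)$. Since $U_tx\le c$ and $B(c\oplus s/N)\le c$, we have $B^\uparrow_{s/N}(U_tx)\le c$. Hence $U_sU_tx\le U_tx$. The reverse inequality follows from $U_s\ge U_0$. ∎

### C. Reusing mutants

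We now show that committing the $t$ extreme agents once achieves as much as any changing collection of $t$ mutants. Say that agent $i$ is *below* $c\in\mathcal Q$ at state $x$ if $i\le Nc_l$ for all $1\le l\le x_i$. At an equilibrium $x$, all agents are below $c$ exactly when $x\le c$. Counting, together with (1), gives three facts.

- **(F1)** If all but at most $t$ agents are below $c$, then $q(x)\le c\oplus t/N$.
- **(F2)** If all agents are below $c$ and agents $1,\dots,t$ play $0$, then $q(x)\le c\ominus t/N$.
- **(F3)** If $B(q)\le c$, an agent who best responds to $q$ is then below $c$.

Induction on time, using (F1) and (F3), gives a confinement property.

- **(C)** Suppose $B(c\oplus t/N)\le c$. If all non-mutants are below $c$ at some time, this remains true as long as there are at most $t$ mutants.

Let $\mathsf d_t$ be the word in which agents $1,\dots,t$ mutate to $0$, after which the other agents best respond in turn for $mN$ rounds. Let $\mathsf u_t$ be its reflection.

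**Lemma III.2 (Paths between equilibria).**

- (i) If a path from $x\in\mathcal E$ to $y\in\mathcal E$ never has more than $t$ mutants, then $D_tx\le y\le U_tx$.
- (ii) Some mutation-free word $\mathsf w$ involves every agent and takes every state to an equilibrium.
- (iii) The words $\mathsf d_t\mathsf w$ and $\mathsf u_t\mathsf w$ take each $x\in\mathcal E$ to $D_tx$ and $U_tx$, respectively.

*Proof.* (i) Apply (C) with $c=B^\uparrow_{t/N}(x)$. By (F1), $y\le c\oplus t/N$. Hence $y=B(y)\le c$, and so $y\le U_tx$. Reflection gives the other bound.

(ii) From any state, let agents whose best response is lower than their action revise until none is left. Then let agents whose best response is higher revise. By (M), no agent wants to move down during this second phase, so it ends at an equilibrium. Mutation-free words fix equilibria. We can therefore extend one word successively to handle every initial state, and then append a letter for each agent.

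(iii) Put $y^0=x$ and $y^{r+1}=B(y^r\ominus t/N)$. This sequence decreases to $y^{mN}=B^\downarrow_{-t/N}(x)\le D_tx$. By (F2) and (F3), all agents are below $y^r$ after $r$ rounds. Thus all are below $D_tx$ after $\mathsf d_t$, and best responses preserve this by (F1) and (F3). The final equilibrium is at most $D_tx$, and (i) gives equality. Reflection handles $\mathsf u_t$. ∎

## IV. Stochastic Stability and Waiting Times

### A. The selection theorem

Composing from right to left, define
$$z^+=U_1D_1\,U_2D_2\cdots U_{N-1}D_{N-1}\,\bar e,\qquad z^-=D_1U_1\,D_2U_2\cdots D_{N-1}U_{N-1}\,\underline e.$$
Both can be computed with $O(mN^2)$ evaluations of $B$, where the constant is absolute.

For $S\subseteq\{1,\dots,N-1\}$, define $z_S$ like $z^+$, but omit the factors $U_tD_t$ with $t\in S$. A set $I\subseteq\mathcal E$ is an *upper set* if it contains every equilibrium above any of its members.

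**Theorem IV.1 (Selection by alternating pushes).** Under Assumption II.1, $z^-$ and $z^+$ are stochastically stable, and every stochastically stable state is an equilibrium $z$ with $z^-\le z\le z^+$. Moreover, every nonempty upper set $I\subseteq\mathcal E$ satisfies
$$\pi^\varepsilon(I)=\Theta\big(\varepsilon^{V(I)}\big),\qquad V(I)=\min\{|S|:z_S\in I\}.\tag{3}$$
The reflected formula holds for lower sets.

*Proof.* The number $V(I)$ is finite, because omitting all factors gives $\bar e\in I$.

*Step 1: Cutting the past into blocks.* Consider the stationary chain and its letters at all times up to $0$. Read the letters backward until a complete copy of $\mathsf w$ has been read, and repeat from there. This writes the past as
$$\cdots\,\mathsf w\,\mathsf v_3\,\mathsf w\,\mathsf v_2\,\mathsf w\,\mathsf v_1 .$$
The cuts are stopping times for the reversed i.i.d. sequence, so the *blocks* $\mathsf v_k$ are i.i.d.

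For $k\ge1$, let $Y_k$ be the state just before $\mathsf v_k$. Let $Y_0$ be the result of applying $\mathsf w$ to the state at time $0$. Every $Y_k$ is an equilibrium, and the word $\mathsf v_k\mathsf w$ takes $Y_k$ to $Y_{k-1}$.

Since $\mathsf w$ fixes equilibria, $\pi^\varepsilon(I)\le\Pr(Y_0\in I)$. By stationarity,
$$\pi^\varepsilon(I)\ge\Big(\frac{1-\varepsilon}{N}\Big)^{|\mathsf w|}\Pr(Y_0\in I).$$
It therefore suffices to estimate $\Pr(Y_0\in I)$.

*Step 2: The law of a block.* The *height* $H$ of a block is its number of mutations. Put $\theta=\Pr(H\ge1)$. Clearly $\theta\ge\varepsilon$. A stretch of $|\mathsf w|$ letters spells $\mathsf w$ with probability bounded away from zero, and contains a mutation with probability $O(\varepsilon)$. Hence $\theta=\Theta(\varepsilon)$.

Because $\mathsf w$ is mutation-free, the backward search starts afresh after each mutation. Thus $\Pr(H\ge t)=\theta^t$.

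Suppose the past ends in $\mathsf w\mathsf d_t$ with $t\ge1$. No copy of $\mathsf w$ ends inside $\mathsf d_t$, because $\mathsf d_t$ begins with mutations and its remaining letters omit agent 1. So $\mathsf v_1=\mathsf d_t$. The same reasoning applies to $\mathsf u_t$. Hence, for $1\le t\le N$,
$$\Pr(\mathsf v_1=\mathsf d_t)=\Theta(\varepsilon^t),\qquad\Pr(\mathsf v_1=\mathsf u_t)=\Theta(\varepsilon^t).$$

*Step 3: Independence across heights.* Let $k_t$ be the least index of a block of height at least $t$, so that $1\le k_1\le\dots\le k_N$. For $1\le t<N$, let $\eta_t$ list the blocks of height exactly $t$ with index less than $k_{t+1}$, in increasing order of index.

The variables $\eta_1,\dots,\eta_{N-1},\mathsf v_{k_N}$ are independent. To see this, let $\xi^t$ be the subsequence of blocks of height at least $t$, which is i.i.d. Its subsequence $\xi^{t+1}$ is independent of the positions and values of the height-$t$ entries of $\xi^t$. Those positions and values determine $\eta_t$, while $\xi^{t+1}$ determines all the later variables in the list.

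Step 2 now gives
$$\Pr(\eta_t\text{ is empty})=\theta,\qquad \Pr(\eta_t\text{ begins with }\mathsf u_t)=\frac{\Pr(\mathsf v_1=\mathsf u_t)}{\theta^t}=\Theta(1),\tag{4}$$
$$\Pr(\mathsf d_t\notin\eta_t)=\frac{\theta^{t+1}}{\theta^{t+1}+\Pr(\mathsf v_1=\mathsf d_t)}=O(\varepsilon).\tag{5}$$
Likewise, $\Pr(\mathsf v_{k_N}=\mathsf u_N)=\Theta(1)$.

For a given set $S$, put $a_N=\bar e$ and
$$a_t=\begin{cases}a_{t+1},&t\in S,\\ U_tD_ta_{t+1},&t\notin S.\end{cases}$$
Then $a_1=z_S$, and $U_ta_t=a_t$ by Lemma III.1.

*Step 4: The upper bound.* Let $S$ be the random set $\{t:\mathsf d_t\notin\eta_t\}$. We show by downward induction on $t$ that
$$Y_k\le a_t\quad\text{for all }0\le k<k_t.$$
This is trivial for $t=N$. For $t\in S$ it follows from $k_t\le k_{t+1}$.

For $t\notin S$, there is an index $j$ with $k_t\le j<k_{t+1}$ and $\mathsf v_j=\mathsf d_t$. The induction hypothesis and Lemma III.2(iii) give
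$$Y_{j-1}=D_tY_j\le D_ta_{t+1}\le a_t.$$
All blocks with index less than $j$ have height at most $t$. By Lemma III.2(i) and $U_ta_t=a_t$, they preserve the bound $a_t$. This completes the induction.

Thus $Y_0\le z_S$. If $Y_0\in I$, then $z_S\in I$, and so $|S|\ge V(I)$. By independence and (5), this has probability $O(\varepsilon^{V(I)})$.

*Step 5: The lower bound.* Fix $S$ with $z_S\in I$ and $|S|=V(I)$. Consider the event that $\mathsf v_{k_N}=\mathsf u_N$, that $\eta_t$ is empty for each $t\in S$, and that $\eta_t$ begins with $\mathsf u_t$ for each $t\notin S$. By independence and (4), it has probability $\Theta(\varepsilon^{|S|})$.

On this event we show by downward induction that $Y_{k_t-1}\ge a_t$. For $t=N$, use $U_N\equiv\bar e$. For $t\in S$, use $k_t=k_{t+1}$.

For $t\notin S$, all blocks with index less than $k_{t+1}$ have height at most $t$. Starting from $Y_{k_{t+1}-1}\ge a_{t+1}$, Lemma III.2(i) and $D_tD_t=D_t$ give $Y_{k_t}\ge D_ta_{t+1}$. Since $\mathsf v_{k_t}=\mathsf u_t$, we obtain $Y_{k_t-1}=U_tY_{k_t}\ge a_t$.

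Blocks of height zero fix equilibria, so $Y_0=Y_{k_1-1}\ge z_S$. Hence $Y_0\in I$, which proves (3).

*Step 6: Stochastic stability.* If $\mathsf v_1$ has height zero, the state at time $0$ is an equilibrium. Thus $\pi^\varepsilon(\mathcal E)=1-O(\varepsilon)$.

Since $z^+=z_\varnothing$, formula (3) gives mass $O(\varepsilon)$ to the upper set $\{y:y\not\le z^+\}$ and mass $\Theta(1)$ to the upper set $\{y:y\ge z^+\}$. Therefore $z^+$ is stochastically stable and is the greatest such state. Reflection gives the claims for $z^-$. ∎

### B. Unique selection

**Corollary IV.2 (Criterion for unique selection).** Under Assumption II.1, an equilibrium $z$ is the only stochastically stable state if and only if
$$D_{t-1}U_tz\le z\le U_{t-1}D_tz\qquad\text{for }t=1,\dots,N.\tag{6}$$

*Proof.* Regrouping the factors gives $z^+=(D_0U_1)(D_1U_2)\cdots(D_{N-1}U_N)z$. The left inequalities in (6) therefore imply $z^+\le z$. By reflection, the right inequalities imply $z^-\ge z$. This proves sufficiency.

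For necessity, take the sequence $a_t$ with $S=\varnothing$. By Lemma III.1, pushes of size at most $t-1$ preserve the interval $[D_{t-1}a_t,a_t]$. So $z^+$ lies in this interval, and
$$D_{t-1}U_tz^+\le D_{t-1}U_ta_t=D_{t-1}a_t\le z^+.$$
By reflection, $z^-$ satisfies the right inequalities. Hence (6) holds when $z=z^+=z^-$. ∎

For the polarized state $P$ of [3], with conventions $C_B<P<C_A$ and minimum resistances $r$, condition (6) reads $r(C_B,P)<r(P,C_B)$ and $r(C_A,P)<r(P,C_A)$. This is the uniqueness criterion proved there.

### C. Waiting times

Let $T_I$ be the first positive time at which the chain is in $I$. The *mixing time* is the first time at which the chain is within total variation distance $1/4$ of $\pi^\varepsilon$ from every initial state.

**Theorem IV.3 (Exact time exponents).** Suppose Assumption II.1 holds, and let $I\subseteq\mathcal E$ be a nonempty upper set. Define
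$$\kappa=\min\{t:U_t\underline e\in I\},\qquad\mu=\min\{t:D_t\bar e\le U_t\underline e\}.$$
Then $\mathbb E_{\underline e}T_I$ and $\max_x\mathbb E_xT_I$ are $\Theta(\varepsilon^{-\kappa})$, and the mixing time is $\Theta(\varepsilon^{-\mu})$.

*Proof.* The word $\mathsf w\mathsf u_\kappa\mathsf w$ has probability $\Theta(\varepsilon^\kappa)$ and takes every state into $I$. This gives the upper bound on hitting times. By Lemma III.2(i), reaching $I$ from $\underline e$ requires $\kappa$ simultaneous mutants. So (2) gives $\Pr_{\underline e}(T_I\le s)\le s2^N\varepsilon^\kappa$, which proves the lower bound.

For the upper bound on mixing, drive all initial states by the same letters for $\lceil A\varepsilon^{-\mu}\rceil$ steps. If the constant $A$ is large, then with probability at least $0.9$ the word $\mathsf w\mathsf u_\mu\mathsf w$ occurs and is later followed by $\mathsf w\mathsf d_\mu\mathsf w$. By (2), with probability $1-O(\varepsilon)$ there are never more than $\mu$ mutants.

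Suppose both events occur. After the first word, every trajectory is at an equilibrium that is at least $U_\mu\underline e\ge D_\mu\bar e$. By Lemmas III.1 and III.2(i), its equilibrium $y$ just before $\mathsf d_\mu$ satisfies $D_\mu\bar e\le y\le\bar e$. Hence $D_\mu y=D_\mu\bar e$, and all trajectories meet. The coupling inequality gives the upper bound.

The lower bound on mixing is trivial if $\mu=0$. Otherwise the sets
$$\{y\in\mathcal E:y\le U_{\mu-1}\underline e\}\quad\text{and}\quad\{y\in\mathcal E:y\ge D_{\mu-1}\bar e\}$$
are disjoint. One of them, say the first, has stationary mass at most $1/2$. Its complement in $\mathcal E$ then has mass at least $1/2-O(\varepsilon)$. The chain started at $\underline e$ visits that complement by time $s$ with probability at most $s2^N\varepsilon^\mu$. ∎

### D. Example: Selection of a three-way split

Return to Section II-C and write equilibria as counts. An upward push of size 2 gives $(0,0)\to(5,5)\to(9,5)$. A downward push of size 2 gives $(12,12)\to(9,5)$. Thus $z=(9,5)$ satisfies $z=U_2\underline e=D_2\bar e$.

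By Lemma III.1, pushes of size at most 2 fix $z$. For $t\ge3$ we have $D_{t-1}U_tz\le D_2\bar e=z$ and $U_{t-1}D_tz\ge U_2\underline e=z$. So (6) holds, and the three-way split is uniquely selected.

We also have $U_1\underline e=\underline e$, $D_1\bar e=z$ and $U_3\underline e=\bar e$. The mixing time is therefore $\Theta(\varepsilon^{-2})$. The efficient equilibrium $\bar e$ has stationary mass $\Theta(\varepsilon^2)$, and it takes expected time $\Theta(\varepsilon^{-3})$ to reach from $\underline e$.

### E. Hardness without the ordering

With two actions, (O) follows from (M) by sorting thresholds. With more actions it is a real restriction. Without it there is no polynomial-time selection rule unless P = NP.

**Theorem IV.4 (Unordered agents).** For best responses that satisfy (M), given as Boolean circuits in the action counts, it is NP-hard to decide whether the greatest equilibrium is stochastically stable. This holds even when there are exactly two equilibria.

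*Proof.* We reduce from Vertex Cover. Take a graph with $n_0$ vertices, edges $e_1,\dots,e_M$ with $M\ge1$, minimum cover size $\nu$, and a bound $k\le n_0$. Add $n_0+2$ isolated vertices. The agents are the vertices and two *anchors*, so $N=2n_0+4$. Let $m=2M+1$.

For $1\le j\le M$, *test $j$ passes* if at most one agent plays below $2j$. If all tests pass, or if fewer than $k+2$ agents play below $m$, then every best response is $m$. Otherwise let $j$ be the first failing test. The anchors then respond with $0$, the endpoints of $e_j$ with $2j-1$, and the other vertices with $2j$. These responses satisfy (M).

One equilibrium is $\bar e$, where everyone plays $m$. In any other equilibrium both anchors play $0$, so test 1 fails. This determines the only other equilibrium, $\underline e$.

Lemma III.2(ii) uses only (M), so these are the only recurrent states when $\varepsilon=0$. Let $r(x,y)$ be the least number of mutations on a path from $x$ to $y$. By [2, Theorem 4] for two recurrent classes, $\bar e$ is stochastically stable exactly when $r(\underline e,\bar e)\le r(\bar e,\underline e)$.

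First, $r(\bar e,\underline e)=k+2$. Fewer mutations leave every best response at $m$. Conversely, mutate both anchors and $k$ vertices to $0$. One round of best responses then leads to $\underline e$.

Second, $r(\underline e,\bar e)\le\nu+2$. Mutate both anchors and a minimum cover to $m$, and let the others best respond in rounds. Actions only increase. By induction, test $j$ passes after round $j$, since at most one endpoint of $e_j$ is not a mutant. Round $M+1$ ends at $\bar e$.

For the reverse inequality, take any path from $\underline e$ to $\bar e$, and stop it when the best response first becomes $m$. Let $W$ be the set of agents who have mutated. Everyone outside $W$ plays below $m$. So if fewer than $k+2$ agents play below $m$, then $|W|>N-k-2\ge\nu+2$.

Otherwise all tests pass. When test $j$ first passes, the anchors outside $W$ play $0$, and the endpoints of $e_j$ outside $W$ play at most $2j-1$. Hence $W$ misses at most one of these four agents. If $W$ contains both anchors, it also contains a vertex cover. If it contains only one, it contains all non-isolated vertices, of which there are at least $\nu+1$. In both cases $|W|\ge\nu+2$.

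Thus $\bar e$ is stochastically stable exactly when $\nu\le k$. ∎

## V. Interventions and Large Populations

### A. Whose risk attitudes to modify

In the setting of Proposition II.2, every agent's optimal risk-adjusted payoff is nondecreasing in $q$. Higher equilibria are therefore weakly better for everyone. Following [3], let a planner choose $n$ agents and raise their risk parameters, replacing $\beta_i$ by $\max\{\beta_i,\beta_H\}$.

**Corollary V.1 (Optimal targeting).** Suppose the hypotheses of Proposition II.2 hold, and that (b) also holds for $\beta_H$. Among all choices of $n$ agents, the $n$ most risk-averse maximize both $z^-$ and $z^+$. The resulting equilibria are nondecreasing in $n$.

*Proof.* Fix $q$ and $l$. The types that respond with at least $l$ form an upper set of risk parameters. If $\beta_H$ is outside this set, no intervention changes $B_l(q)$. Otherwise $NB_l(q)$ rises by the number of chosen agents outside the set. The $n$ lowest parameters maximize this number for all $q$ and $l$ at once, and the maximum is nondecreasing in $n$. Finally, $\underline e$, $\bar e$ and all pushes are nondecreasing in $B$. ∎

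Binary search on $n$ therefore finds the smallest intervention that puts all stochastically stable states at or above a given target, or shows that none exists.

### B. A fixed mutation rate

The constants in Section IV depend on $N$. We now show that alternating pushes also control the stationary law at a mutation rate that does not depend on $N$.

Let $G:\mathcal Q\to\mathcal Q$ be nondecreasing, let $\delta=1/J$ for a positive integer $J$, and put $h_j=(-1)^jj\delta$. Let $c^{J+1}$ be the constant value of $G(\cdot\oplus h_{J+1})$. For $j=J,\dots,0$, set
$$c^j=\begin{cases}G^\uparrow_{h_j}(c^{j+1}),&j\text{ even},\\ G^\downarrow_{h_j}(c^{j+1}),&j\text{ odd}.\end{cases}$$
By induction, $c^j=G(c^j\oplus h_j)$. Define $Z_\delta(G)=c^0$.

**Proposition V.2 (Bounds uniform in $N$).** There is $\varepsilon_0=\varepsilon_0(m,\delta)>0$ with the following property. Suppose Assumption II.1 holds, $N\ge J$ and $\varepsilon\le\varepsilon_0$.

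- (i) If $B(q\oplus2\delta)\le G(q)$ for all $q$, then $\pi^\varepsilon\{x:q(x)\le Z_\delta(G)\oplus\delta\}\ge1-(J+3)e^{-N}$.
- (ii) If $B(q\ominus2\delta)\ge G(q)$ for all $q$, then $\pi^\varepsilon\{x:q(x)\ge Z_\delta(G)\ominus\delta\}\ge1-(J+3)e^{-N}$.

*Proof.* Reflection turns (ii) into (i) with the roles of even and odd indices exchanged. So we prove (i) for either parity.

Put $c^{-1}=c^0$. Let $\rho_j$ be the stationary probability that some non-mutant is not below $c^j$. For the largest $j$ with $h_j>0$, we have $c^j=G(1,\dots,1)\ge B(q)$ for all $q$, so $\rho_j=0$. We claim that
$$\rho_{j-2}\le\rho_j+2e^{-N}\qquad\text{whenever }h_j>0.\tag{7}$$

Fix such a $j$. The hypothesis gives $B(c\oplus j\delta)\le c$ for both $c=c^j$ and $c=c^{j-2}$. So (C) applies to both points while there are at most $j\delta N$ mutants.

Put $L=mJ+1$ and $t=\lceil\max\{j-2,0\}\,\delta N\rceil$. Since $\delta N\ge1$, we have $t\le(j-1)\delta N\le N$. Call a stretch of letters *good* if it consists of the following $L+1$ rounds, each in any order.

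- In the first round, agents $1,\dots,t$ mutate to $0$ and each other agent best responds once.
- In each later round, each of the agents $t+1,\dots,N$ best responds once.

Suppose all agents are below $c^j$ after the first round. We show that all are below $c^{j-2}$ at the end. Define the decreasing sequence $y^0=c^j$, $y^{r+1}=G(y^r\ominus j\delta)$. Since $y^r\ominus t/N\le(y^r\ominus j\delta)\oplus2\delta$, facts (F2) and (F3) put all agents below $y^r$ after $r$ further rounds.

The coordinate sum of $y^0$ is at most $m$. So some $r<L$ satisfies $y^{r+1}\ge y^r\ominus\delta$. For $v=y^r\ominus\delta$, this says $v\le G(v\ominus(j-1)\delta)$. Since also $v\le c^j$, the definition of $c^{j-1}$ gives $v\le c^{j-1}$. Therefore
$$y^L\le y^{r+1}=G(v\ominus(j-1)\delta)\le c^{j-1}\le c^{j-2},$$
as required.

Next we estimate probabilities. For $0\le k\le N$ we have $k!/N^k\ge N!/N^N\ge e^{-N}$. A given stretch of the right length is thus good with probability at least $\varepsilon^tC^{-N}$, where $C=(m+1)(2e)^{L+1}$.

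Take a window of $\lceil NC^N\varepsilon^{-t}\rceil$ consecutive stretches. With probability at least $1-e^{-N}$, one of them is good. By (2), the probability of more than $j\delta N$ mutants at some time in the window is at most
$$3(L+1)N^2C^N\varepsilon^{-t}\cdot2^N\varepsilon^{j\delta N}\le\big(24(L+1)C\varepsilon^\delta\big)^N.$$
Choose $\varepsilon_0$ so that the right side is at most $e^{-N}$.

Outside these two exceptional events, suppose all non-mutants are below $c^j$ when the window opens. By (C), they remain so through the first round of the good stretch. The mutants then play $0$, so they are below $c^j$ too. The stretch puts everyone below $c^{j-2}$, and (C) keeps the non-mutants there until the window closes. Stationarity gives (7).

Summing (7) gives $\rho_0\le(J+2)e^{-N}$. By (2), the probability of more than $\delta N$ mutants is at most $e^{-N}$. Fact (F1) completes the proof. ∎

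### C. Limit uniqueness in any order of limits

Consider populations of growing size $N$ with aggregate best responses $B^N$. An *intervention of share* $p\in[0,1)$ makes the last $\lfloor pN\rfloor$ agents always respond with $m$. For $p\in(-1,0)$, it makes the first $\lfloor|p|N\rfloor$ agents always respond with $0$. These agents still mutate.

After relabeling, Assumption II.1 continues to hold. The aggregate best response becomes $B^N(\cdot)\oplus p_N$, where $p_N\to p$.

**Theorem V.3 (Limit uniqueness).** Fix $m$. Suppose each population satisfies Assumption II.1, and $B^N$ converges uniformly to a continuous map $G$. Put $G^p(q)=G(q)\oplus p$. For all but countably many $p\in(-1,1)$, the limit
$$Z(p)=\lim_{J\to\infty}Z_{1/J}(G^p)$$
exists and is a fixed point of $G^p$. For these $p$, under an intervention of share $p$, the stationary law of $q(x)$ converges weakly to the point mass at $Z(p)$ as $N\to\infty$ and $\varepsilon\to0$, at any relative rates.

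*Proof.* Let $\underline Z(p)$ and $\bar Z(p)$ be the coordinatewise lower and upper limits of $Z_{1/J}(G^p)$.

Fix $p_1<p<p_2$. By uniform continuity and uniform convergence, for every small $\delta$ and all large $N$, the population with share $p$ satisfies the hypothesis of Proposition V.2(i) for $G^{p_2}$ and that of (ii) for $G^{p_1}$. Hence, for any small fixed $\delta$ and $\delta'$,
$$Z_\delta(G^{p_1})\ominus\delta\le q(x)\le Z_{\delta'}(G^{p_2})\oplus\delta'\tag{8}$$
with stationary probability tending to one as $N\to\infty$ and $\varepsilon\to0$.

In particular, the two deterministic bounds in (8) are ordered. Letting $\delta$ and $\delta'$ tend to zero independently gives $\bar Z(p_1)\le\underline Z(p_2)$ whenever $p_1<p_2$.

Thus $\underline Z$ is nondecreasing, and it has at most countably many discontinuities. At any other point $p$, both $\underline Z$ and $\bar Z$ are continuous and they are equal. Letting $p_1\uparrow p$ and $p_2\downarrow p$ in (8) proves the convergence. Each $Z_\delta(G^p)$ is a fixed point of the continuous map $G^p$, so $Z(p)$ is one too. ∎

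The hypotheses hold almost surely in the setting of Proposition II.2 with i.i.d. risk parameters, provided $P_q$ is continuous in $q$ and, at each $q$, almost every type has a unique best response. Indeed, $B^N_l(q)$ is the empirical mass of a half-line, so the Glivenko–Cantelli theorem gives uniform convergence. Dominated convergence gives continuity.

## VI. Concluding Remarks

Under ordered complementarities, the most effective mutants are the same agents at every state. As a result, a deterministic sequence of pushes by committed minorities yields the extreme stochastically stable equilibria and decides whether selection is unique. The same pushes give the time scales and the large-population outcome. In the games of Proposition II.2, heterogeneity in risk attitudes supplies the required ordering. Unrestricted heterogeneity makes the problem NP-hard.

When $z^-\ne z^+$, we do not give a rule for deciding which intermediate equilibria are stochastically stable. The proofs also use well-mixed interaction and payoff-independent mutations. Networks and logit choice are not covered.
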